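# A short proof of stable recovery by weighted $\ell_1$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the recovery theorem for weighted $\ell_1$-minimization stated by Peng, Hampton and Doostan under the condition $\delta_{3s}+3\delta_{4s}<2$. The tail of the error is compared with one explicit sparse vector, so neither a decomposition into blocks nor a convex combination of sparse vectors is needed. The same argument gives the sharp restricted isometry condition of Cai and Zhang, for arbitrary weights. The original statement places no restriction on the weights, and in that generality it is false. We prove it for exactly those weight ratios for which it is true.

*Keywords:* Compressive sampling, Weighted $\ell_1$-minimization, Restricted isometry constant, Polynomial chaos

## 1. Introduction

In uncertainty quantification, the output of a model is often expanded in $P$ polynomial chaos basis functions, although only $N<P$ evaluations of the model can be afforded. The coefficients $\mathbf c$ must then be inferred from an underdetermined system $\Psi\mathbf c\approx\mathbf u$. When they are nearly sparse and their sizes can be anticipated, Peng, Hampton and Doostan [1] propose to solve

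$$
\mathcal P^{(W)}_{1,\epsilon}\equiv\Big\{\arg\min_{\mathbf c}\|W\mathbf c\|_1:\ \|\Psi\mathbf c-\mathbf u\|_2\le\epsilon\Big\},
$$

where $W$ is diagonal with entries $w_j\ge0$. Their main theorem [1, Theorem 3.1] bounds the error of this method by a multiple of $\epsilon$, under a condition on the restricted isometry constants (RICs) of $\Psi$.

The difficulty in such a theorem is that RICs describe only sparse vectors, while the error need not be sparse. Two methods are commonly used to overcome it.

The first sorts the error, cuts it into blocks, bounds each block by the preceding one, and sums the resulting RIC estimates. This is the method of Candès, Romberg and Tao [2], and it is followed in [1, 3, 4]. The short textbook proofs [5, Theorem 6.9], [6, Section 15.3] are also of this kind. They assume $\delta_{2s}<1/3$, which the hypothesis of [1] does not imply.

The second, due to Cai and Zhang [7] and Xu and Xu [8], represents the tail of the error as a convex combination of sparse vectors. In [7] the representation is constructed by induction and inserted into a quadratic identity with two tuned parameters. This gives the condition $\delta_{ts}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$. Versions for weights taking two values appear in [9, 10].

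In this work, we show that the tail need not be decomposed at all. It enters the main estimate through a single inner product, and moving its mass to the most favorable coordinates can only increase that inner product. The result of this move is a sparse vector, to which the RIC applies directly. Our main contribution is this argument; the form of the resulting RIC condition is known from [7, 9].

Section 2 states the problem and credits the ingredients. Section 3 contains the recovery proofs. Section 4 gives examples showing that the restrictions on the weights are necessary. No proof relies on an outside result.

## 2. Problem Statement and Solution Approach

### 2.1. Setting

Let $\Psi\in\mathbb R^{N\times P}$. We write $\mathbf v_{\mathcal S}$ for the vector that equals $\mathbf v$ on $\mathcal S$ and vanishes elsewhere. The RIC $\delta_n$ is the smallest number such that

$$
\big|\,\|\Psi\mathbf v\|_2^2-\|\mathbf v\|_2^2\,\big|\le\delta_n\|\mathbf v\|_2^2
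$$

for all $\mathbf v$ with at most $n$ non-zero entries. Equivalently, it is the largest spectral norm of a principal submatrix of the symmetric matrix $I-\Psi^T\Psi$ of size at most $n$. Hence

$$
\langle(I-\Psi^T\Psi)\mathbf v,\mathbf v'\rangle\le\delta_n\|\mathbf v\|_2\|\mathbf v'\|_2
\quad\text{if }|\operatorname{supp}\mathbf v\cup\operatorname{supp}\mathbf v'|\le n. \tag{1}
$$

Throughout, $\mathbf c_0$ is supported on a set $\mathcal C$ with $|\mathcal C|\le s$ and satisfies $\|\Psi\mathbf c_0-\mathbf u\|_2\le\epsilon$. The vector $\mathbf c_1$ is any solution of $\mathcal P^{(W)}_{1,\epsilon}$. The weights are positive on $\mathcal C^c$, as the constant in [1] also requires, and we define the *weight ratio*

$$
\omega=\frac{\max_{j\in\mathcal C}w_j}{\min_{j\in\mathcal C^c}w_j},
$$

with $\omega=0$ if either set is empty.

### 2.2. The recovery statement

Theorem 3.1 of [1] asserts that

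$$
\delta_{3s}+3\delta_{4s}<2 \tag{2}
$$

implies

$$
\|\mathbf c_0-\mathbf c_1\|_2\le C\epsilon. \tag{3}
$$

The constant obtained there depends on $s$, the RICs, and the two weights that define $\omega$.

No bound on $\omega$ is stated in [1], but one is needed. The proof there imports from [2] a lower bound on $\|\Psi(\mathbf c_1-\mathbf c_0)\|_2$ that was derived for unweighted minimizers. That derivation carries over when $\omega\le1$, but not for arbitrary weights. We show that (2) implies (3), for all $s$ and $\Psi$, if and only if $\omega\le\omega_*$. The number $\omega_*\approx2.865$ is defined in Section 3.2.

### 2.3. Approach

We split the error into a head $\mathbf x$ and a tail $\mathbf y$ at the threshold used in [7]. As in [3], we then test the error against its head. This leaves the term $\langle\mathbf g,\mathbf y\rangle$, where $\mathbf g=(I-\Psi^T\Psi)\mathbf x$, and we bound it using the largest entries of $\mathbf g$.

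That bound is the discrete bathtub principle [11, Theorem 1.14]. It is the dual form of the polytope lemma in [7, 8], but it takes one line to prove. Large entries of vectors like $\mathbf g$ also appear in the dual certificates of [12] and, together with (1), in the analysis of hard thresholding [5, Section 6.3].

## 3. Weighted $\ell_1$-minimization

### 3.1. Recovery via one sparse comparison

The following theorem allows any weight ratio. A larger ratio calls for a smaller RIC or one of higher order.

**Theorem 3.1.** *Let $k\ge1$ be an integer, and put $\delta=\delta_{s+k}$ and $\kappa=\sqrt{1+\omega^2s/k}$. If $\kappa\delta<1$, then*

$$
\|\mathbf c_0-\mathbf c_1\|_2\le\frac{2\kappa\sqrt{1+\delta}}{1-\kappa\delta}\,\epsilon .
$$

*Proof.* Let $\mathbf h=\mathbf c_1-\mathbf c_0$. Both vectors are feasible, and minimality gives
$\|W\mathbf c_0\|_1\ge\|W\mathbf c_1\|_1\ge\|W\mathbf c_0\|_1-\|W\mathbf h_{\mathcal C}\|_1+\|W\mathbf h_{\mathcal C^c}\|_1$. Therefore

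$$
\|\Psi\mathbf h\|_2\le2\epsilon,\qquad \|\mathbf h_{\mathcal C^c}\|_1\le\omega\|\mathbf h_{\mathcal C}\|_1. \tag{4}
$$

Put $\alpha=\|\mathbf h_{\mathcal C^c}\|_1/k$. Fewer than $k$ indices $j\notin\mathcal C$ have $|h_j|>\alpha$; call their number $k-m$. Adjoin them to $\mathcal C$ to form $\mathcal T$, and let $\mathbf x=\mathbf h_{\mathcal T}$ and $\mathbf y=\mathbf h-\mathbf x$. Then

$$
\|\mathbf y\|_\infty\le\alpha,\qquad\|\mathbf y\|_1\le m\alpha,\qquad k\alpha\le\omega\sqrt s\,\|\mathbf x\|_2, \tag{5}
$$

where the last bound is (4) with the Cauchy–Schwarz inequality.

Let $\mathbf g=(I-\Psi^T\Psi)\mathbf x$. Let $\mathcal S$ consist of $m$ indices outside $\mathcal T$ with the largest values of $|g_j|$, or all of $\mathcal T^c$ if it has fewer elements. Define $\mathbf z=\alpha\operatorname{sign}(\mathbf g_{\mathcal S})$. If $\tau$ is the largest $|g_j|$ outside $\mathcal T\cup\mathcal S$, or zero if there is none, then (5) gives

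$$
\langle\mathbf g,\mathbf y\rangle\le\tau\|\mathbf y\|_1+\sum_{j\in\mathcal S}(|g_j|-\tau)|y_j|\le\alpha\sum_{j\in\mathcal S}|g_j|=\langle\mathbf g,\mathbf z\rangle. \tag{6}
$$

Both $\mathbf y$ and $\mathbf z$ are orthogonal to $\mathbf x$. By (5), each has squared norm at most $k\alpha^2\le(\kappa^2-1)\|\mathbf x\|_2^2$, so

$$
\|\mathbf h\|_2\le\kappa\|\mathbf x\|_2,\qquad\|\mathbf x+\mathbf z\|_2\le\kappa\|\mathbf x\|_2. \tag{7}
$$

Since $|\mathcal T\cup\mathcal S|\le s+k$, inequalities (6), (1) and (7) give $\langle\mathbf g,\mathbf h\rangle\le\langle\mathbf g,\mathbf x+\mathbf z\rangle\le\kappa\delta\|\mathbf x\|_2^2$. Consequently,

$$
\|\mathbf x\|_2^2=\langle\Psi\mathbf x,\Psi\mathbf h\rangle+\langle\mathbf g,\mathbf h\rangle\le2\epsilon\sqrt{1+\delta}\,\|\mathbf x\|_2+\kappa\delta\|\mathbf x\|_2^2. \tag{8}
$$

Solving for $\|\mathbf x\|_2$ and using (7) proves the theorem. $\square$

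The statement of [1] now follows by choosing $k$.

**Corollary 3.1.** *Assume (2). If $\omega\le1$, then (3) holds with $C=8$. If $\omega\le2.85$, then it holds with a constant depending only on $\omega$.*

*Proof.* As $0\le\delta_{3s}\le\delta_{4s}$, condition (2) gives $\delta_{3s}<1/2$ and $\delta_{4s}<2/3$. For $\omega\le1$, take $k=2s$. Then $\kappa\le\sqrt{3/2}$, and the constant in Theorem 3.1 is at most $3/(1-\sqrt6/4)<8$.

For $\omega\le2.85$, the numbers $\kappa_r=\sqrt{1+\omega^2/r}$ satisfy $\kappa_2<9/4$ and $\kappa_3<27/14$. Hence $\theta:=2/(\kappa_2^{-1}+3\kappa_3^{-1})<1$. By (2), we have $\kappa_r\delta_{(r+1)s}<\theta$ for $r=2$ or $r=3$. Taking $k=rs$ gives (3) with $C=6/(1-\theta)$. $\square$

**Remark 3.1** (Comparison with earlier conditions). Carrying $\omega$ through the argument of [1, 2], with blocks of size $k$, leads to the requirement

$$
\sqrt{1-\delta_{s+k}}>\omega\sqrt{s/k}\,\sqrt{1+\delta_k}.
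$$

This implies $\delta_{s+k}<1-\omega^2s/k\le1/\kappa$, so Theorem 3.1 covers every such case. For $\omega=1$ and $k=(t-1)s$, our hypothesis is the condition $\delta_{ts}<\sqrt{(t-1)/t}$ of [7]. In particular, $\delta_{2s}<1/\sqrt2$ suffices.

**Remark 3.2** (Null-space constant). The proof uses only the properties (4) of $\mathbf h$. Suppose $\delta_{2s}<1$, $\Psi\mathbf h=0$ and $\mathbf h_{\mathcal C}\neq0$. Take $k=s$, $\epsilon=0$, and $\|\mathbf h_{\mathcal C^c}\|_1/\|\mathbf h_{\mathcal C}\|_1$ in place of $\omega$. Then (8) forces $\kappa\delta_{2s}\ge1$, that is,

$$
\|\mathbf h_{\mathcal C}\|_1\le\frac{\delta_{2s}}{\sqrt{1-\delta_{2s}^2}}\,\|\mathbf h_{\mathcal C^c}\|_1 .
$$

This constant also appears in [13]. It implies the bound $\sqrt2\,\delta_{2s}/(1-\delta_{2s})$ used in [1, Theorem 3.3].

### 3.2. The largest admissible weight ratio

The bound $2.85$ is within one percent of the best possible. This subsection serves only to close the remaining gap, by using the two RICs in (2) at once. Define

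$$
F(a,b)=\sqrt{a^2+2b^2}+3\sqrt{a^2+3b^2},\qquad
\omega_*=\inf_{t>0}\frac{F(1,t)-2}{2t}\approx2.865 .
$$

The choice $t=1$ shows that $\omega_*\le2+\sqrt3/2<3$. For $a,b\ge0$, homogeneity and continuity give $a+\omega_*b\le F(a,b)/2$. Also $a\le F(a,b)/4$. A convex combination of these two bounds gives

$$
a+\omega b\le\tfrac14(1+\omega/\omega_*)F(a,b)\qquad(0\le\omega\le\omega_*). \tag{9}
$$

**Theorem 3.2.** *Assume (2) and $0<\omega\le\omega_*$. Then (3) holds with*

$$
C=\max\Big\{64,\frac6{1-\rho}\Big\},\qquad \rho=\tfrac14(1+\omega/\omega_*)(\delta_{3s}+3\delta_{4s})<1 .
$$

*For $\omega<\omega_*$, this constant is bounded in terms of $\omega$ alone.*

*Proof.* Use the construction in the proof of Theorem 3.1 with $k=3s$. Inequalities (4)–(8) do not require $\kappa\delta<1$. Here $\kappa\le2$, and by (7) we may assume $\mathbf x\ne0$.

If $m\le3s/2$, then $\mathbf y$ and $\mathbf z$ have squared norms at most $m\alpha^2\le(k-m)\alpha^2\le\|\mathbf x\|_2^2$. So (7) and (8) hold with $\sqrt2$ in place of $\kappa$. As $\delta_{4s}<2/3$, the resulting constant is at most $2\sqrt{10/3}\,/(1-2\sqrt2/3)<64$.

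If $m>3s/2$, write $\mathcal S_3,\mathbf z_3$ for $\mathcal S,\mathbf z$. The first two bounds in (5) also hold with $m-s$ and $m\alpha/(m-s)$ in place of $m$ and $\alpha$. With these values and the same $\mathbf g$, we obtain a second pair $\mathcal S_2,\mathbf z_2$ satisfying (6). Since $(2m-3s)(m-3s)\le0$, we have $\|\mathbf z_2\|_2^2\le m^2\alpha^2/(m-s)\le9s\alpha^2/2$. Using the last bound in (5), we get, for $r=2,3$,

$$
|\mathcal T\cup\mathcal S_r|\le(r+1)s,\qquad\|\mathbf z_r\|_2\le\omega\|\mathbf x\|_2/\sqrt r .
$$

Put $a=\|\mathbf g_{\mathcal T}\|_2$ and $b=\max\{\langle\mathbf g,\mathbf y\rangle,0\}/(\omega\|\mathbf x\|_2)$. By (6) and Cauchy–Schwarz, $\|\mathbf g_{\mathcal S_r}\|_2\ge\sqrt r\,b$. Applying (1) to $\mathbf x$ and $\mathbf g_{\mathcal T\cup\mathcal S_r}$ then gives

$$
\sqrt{a^2+rb^2}\le\|\mathbf g_{\mathcal T\cup\mathcal S_r}\|_2\le\delta_{(r+1)s}\|\mathbf x\|_2 .
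$$

By (9), $\langle\mathbf g,\mathbf h\rangle\le(a+\omega b)\|\mathbf x\|_2\le\rho\|\mathbf x\|_2^2$. Thus (8) holds with $\rho$ in place of $\kappa\delta$, and

$$
\|\mathbf h\|_2\le2\|\mathbf x\|_2\le\frac{4\sqrt{5/3}}{1-\rho}\,\epsilon\le\frac{6\epsilon}{1-\rho}.\qquad\square
$$

## 4. Examples

We now show that the restrictions above cannot be removed. As in [7, 14], we use a matrix with a null vector whose entries take two values.

Let $0<a<1$ and $b>0$, and let $n,s$ be positive integers with $n/s=(1-a^2)/b^2$. With $J$ the $s\times n$ matrix of ones, define

$$
G=\begin{pmatrix}aI_s&(b/s)J\\(b/s)J^T&-aI_n\end{pmatrix}.
$$

Consider a principal submatrix with $p$ indices in the first group and $q$ in the second. Its square is block diagonal, with largest eigenvalue $a^2+b^2pq/s^2$. In particular $\|G\|_2=1$, so $I-G=\Psi^T\Psi$ for a matrix $\Psi$ with $\operatorname{rank}(I-G)$ rows. If $p\le s\le k$ and $p+q\le s+k$, then $pq\le sk$. Hence

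$$
\delta_{s+k}\le\sqrt{a^2+b^2k/s}\qquad(k\ge s), \tag{10}
$$

with equality when $k\le n$.

The vector $\mathbf v=(\mathbf 1_s,\frac b{1+a}\mathbf 1_n)$ satisfies $G\mathbf v=\mathbf v$, so $\Psi\mathbf v=0$. Take $\mathbf c_0=(\mathbf 1_s,\mathbf 0)$, $\mathbf u=\Psi\mathbf c_0$ and $\epsilon=0$. Give weight $\omega$ to the first $s$ coordinates and weight $1$ to the others. Then $\mathbf c_0$ has weighted norm $\omega s$, while the feasible vector $\mathbf c_0-\mathbf v$ has weighted norm $s(1-a)/b$. Therefore, whenever

$$
a+\omega b>1, \tag{11}
$$

$\mathbf c_0$ is not a minimizer, and (3) fails for every $C$.

### 4.1. Case I: Weight ratios above $\omega_*$

For any $s$, take $n=14s$ and $a=b=1/\sqrt{15}$. By (10),

$$
\delta_{3s}+3\delta_{4s}=\frac{6+\sqrt3}{\sqrt{15}}<2 .
$$

Moreover $\delta_{2s}=\sqrt{2/15}<1$, so $\mathbf c_0$ is the unique sparsest solution. Yet (11) holds for all $\omega>\sqrt{15}-1\approx2.873$. This disproves the unrestricted statement, for example with $s=1$, $P=15$ and $\omega=3$.

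Now let $\omega>\omega_*$ be arbitrary. Choose $t>0$ with $F(1,t)<2(1+\omega t)$. Choose $a$ strictly between $1/(1+\omega t)$ and $2/F(1,t)$, and put $b=at$. Then $a<1$, $F(a,b)<2$, and (11) holds. These strict inequalities survive a small change of $b$ that makes $(1-a^2)/b^2$ a rational number $n/s$. By (10), the resulting matrix satisfies (2), and recovery fails. The range of $\omega$ in Theorem 3.2 therefore cannot be extended beyond $\omega_*$.

### 4.2. Case II: Sharpness of the RIC condition

Fix $\omega>0$ and an integer $r\ge1$, and let $k=rs$, so that $\kappa^2=1+\omega^2/r$. Take $a=\kappa^{-2}$, and take $b$ slightly larger than $\omega/(r\kappa^2)$ with $(1-a^2)/b^2$ rational. Then (11) holds, while the right side of (10) is as close to $1/\kappa$ as we wish. For these orders, the threshold $1/\kappa$ in Theorem 3.1 cannot be raised uniformly in $s$.

## 5. Conclusion

Stable recovery by weighted $\ell_1$-minimization follows from one threshold, the comparison (6), and the RIC on a single index set. This argument dispenses with both the block decomposition and the sparse representation of a polytope, and it still reaches the sharp RIC condition. Under the hypothesis $\delta_{3s}+3\delta_{4s}<2$ of [1], the error is at most $8\epsilon$ when $\omega\le1$. Recovery remains stable for all $\omega\le\omega_*$ and can fail for every larger ratio.
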